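\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tp}{\theta_{\mathrm{priv}}}
\newcommand{\Risk}{\mathcal{R}}

\title{Empirical Risk Minimization in Non-interactive Local Differential Privacy: Sharp Rates and the Trade-off between Dimension and Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax excess risk of Empirical Risk Minimization under non-interactive $\epsilon$-local differential privacy, for losses on $[0,1]^p$ with bounded partial derivatives up to order $h\ge2$. For $\epsilon\le1$, our upper and lower bounds differ by a factor $C^{\min\{h,p\}}$, where $C$ is universal. They therefore match up to a constant, logarithms and failure probability included, whenever either $h$ or $p$ is fixed. For $h<p/2$, the number of players needed for error $\alpha$ with probability $1-\beta$ is
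\[
\big(\Theta(\sqrt{p/h})\big)^p\,\epsilon^{-2}\alpha^{-p/h}\log\tfrac1{\alpha\beta}.
\]
The Bernstein mechanism of Wang, Gaboardi and Xu has $\alpha^{-(2+4p/h)}$ in place of $\alpha^{-p/h}$. At a small fixed accuracy, we find that $2^{O(p)}$ players suffice if and only if $h=\Omega(p)$. Each player sends one bit, and the same rates hold for the population risk without convexity. We also give matching bounds for $\epsilon>1$.
\end{abstract}

\section{Introduction}

In the local model of differential privacy \cite{DMNS,KLNRS}, nobody is trusted with raw data. Each player randomizes her own record, and a server sees only the results. The simplest protocols are non-interactive: all players report at once and are never contacted again. This paper asks how accurately such a protocol can minimize a smooth risk function.

\paragraph{Problem setting}
Let $\mathcal C\subseteq[0,1]^p$ be nonempty and closed, and let $\ell:[0,1]^p\times\mathcal D\to[0,1]$ be a public loss. The empirical risk of $D=(x_1,\dots,x_n)\in\mathcal D^n$ is $\hat L(\theta)=\frac1n\sum_i\ell(\theta,x_i)$. The excess empirical risk of an output $\tp\in\mathcal C$ is $\Err_D(\tp)=\hat L(\tp)-\min_{\mathcal C}\hat L$. For records drawn i.i.d.\ from $\mathcal P$, the excess population risk is defined in the same way from $L_{\mathcal P}(\theta)=\E_{x\sim\mathcal P}\,\ell(\theta,x)$. The loss is \emph{$(h,T)$-smooth} if, for every $x$, all partial derivatives of $\ell(\cdot,x)$ of order at most $h$ are continuous and bounded by $T$ in absolute value.

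\paragraph{Motivation}
Smith, Thakurta and Upadhyay \cite{STU} gave a protocol for convex Lipschitz losses whose sample complexity for error $\alpha$ grows like $\alpha^{-(p+1)}$. Wang, Gaboardi and Xu showed that smoothness lowers the exponent. We restate their main theorem with $h$ denoting the number of derivatives, which they call $2h$.

\begin{theorem}[{\cite[Theorem 3]{WGX}; also \cite[Theorem 17]{WGSX}}]\label{thm:old}
Let $h$ be even and the loss $(h,T)$-smooth. There is a non-interactive $\epsilon$-locally private protocol with $\Err_D\le\alpha$ with probability $1-\beta$, using
\[
n=\tilde O\Big(D_{h/2}^{4p/h}\,p^{2p/h}\,2^{(h+2)p}\,\epsilon^{-2}\alpha^{-(2+4p/h)}\log\tfrac1\beta\Big)
\]
players. Here $D_{h/2}$ depends only on $h$, and $\tilde O$ hides logarithms and $T$.
\end{theorem}

This leaves three questions. (i) What is the true dependence on $\alpha$ and $\beta$? (ii) How does the cost of the dimension change with the number of derivatives? The factor $2^{(h+2)p}$ grows with $h$, although the class of losses shrinks. (iii) How much is gained when $\epsilon$ is large?

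\paragraph{Our Contributions}
\begin{enumerate}
\item For $\epsilon\le1$ we find the minimax excess risk, empirical and population, up to a factor $C^{\min\{h,p\}}$ (Theorem~\ref{thm:main}). For fixed $h$ this factor does not depend on the dimension. No logarithm is lost, even at the critical smoothness $h=p/2$.
\item We show that the cost of the dimension is $(\Theta(\sqrt{1+p/h}))^p$, with constants independent of $h$ (Corollaries~\ref{cor:n} and~\ref{cor:dim}). It falls from $p^{p/2}$ to single-exponential exactly when $h$ becomes proportional to $p$. It also follows that the factor $p^{2p/h}$ in Theorem~\ref{thm:old} is not valid uniformly in $p$.
\item We find the optimal empirical risk for $\epsilon>1$, provided $n$ is polynomially large in $\epsilon$ (Theorem~\ref{thm:low}). Up to logarithms, it decreases like $\epsilon^{-h/p}$ for every finite $h\ge2$.
\end{enumerate}

\begin{table}[h]
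\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|l|}
\hline
Method & Sample complexity (omitting $\epsilon^{-2}$) & Lower bound & Assumption\\\hline
\cite{WGX,WGSX} & $\tilde O\big(D_{h/2}^{4p/h}p^{2p/h}2^{(h+2)p}\alpha^{-(2+4p/h)}\big)$ & none & $h$ even\\\hline
\cite{WGX,WGSX} & $\tilde O\big(4^{p(p+1)}D_p^2\,p\,\alpha^{-4}\big)$ & none & $h\ge2p$\\\hline
\textbf{This paper} & $\Theta(1)^p\,(p/h)^{p/2}\alpha^{-p/h}\log\frac1\alpha$ & matching & $2\le h<p/2$\\\hline
\textbf{This paper} & $\Theta(1)^p\,\alpha^{-2}\log^2\frac1\alpha$ & matching & $2\le h=p/2$\\\hline
\textbf{This paper} & $\Theta(1)^p\,\alpha^{-2}$ & matching & $h>p/2$, $h\ge2$\\\hline
\end{tabular}
\caption{$(h,1)$-smooth losses, $\epsilon\le1$ and constant $\beta$. Each $\Theta(1)$ lies between two positive universal constants.}\label{tab}
\end{table}

Table~\ref{tab} compares the bounds. All proofs are in the Appendix. We have not optimized the universal constants, and some are very large.

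\section{Related Works}

Locally private learning was introduced in \cite{KLNRS}, and its minimax theory in \cite{DJW}. Non-interactive risk minimization is studied in \cite{STU,WGX,WGSX}. Dagan and Feldman \cite{DF} prove that convex linear models can need $\exp(p^{\Omega(1)})$ players.

Our protocols are factorization mechanisms in the sense of Edmonds, Nikolov and Ullman \cite{ENU}; see \cite{BBNS} for a multiscale mechanism and \cite{ENP} for agnostic learning. Our lower bounds build on Ullman's bound for selection \cite{Ullman} and on the information arguments of \cite{DR,BCO}. For fixed $p$ and $h$, these works already suggest the exponent $\max\{2,p/h\}$. Our concern is the sharp dependence on all parameters together. Liu, Chang and Hu \cite{LCH} find exact logarithmic factors for a different critical problem, distribution estimation in Besov integral probability metrics. Like them, we use ellipsoidal rescaling at the critical smoothness.

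Encoding a function by differences of Taylor polynomials goes back to Kolmogorov and Tikhomirov \cite{KT}. Dividing a sampling budget among scales, with a threshold at $h=p/2$, appears in parametric integration \cite{HS}. The closest work on the role of the dimension is by Krieg \cite{Krieg}. For even $h$, he shows that recovering an $(h,1)$-smooth function from exact values takes $(\Theta_h(\sqrt p)\,\alpha^{-1/h})^p$ evaluations. His idea of paying a second-order error in each coordinate underlies Lemma~\ref{lem:rec}. Here we also need stability under noise and the right dependence on $h$, in both the upper and the lower bound.

\section{Preliminaries}

\paragraph{Differential privacy in the local model.}
\begin{definition}[\cite{KLNRS}]
A randomizer $Q$ is $\epsilon$-LDP if $\Pr[Q(x)\in E]\le e^\epsilon\Pr[Q(x')\in E]$ for all records $x,x'$ and events $E$. In a non-interactive $\epsilon$-LDP protocol, public randomness selects an $\epsilon$-LDP randomizer for each player. The players apply them independently, and the server computes its output from the messages and the public randomness.
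\end{definition}

All protocols below are non-interactive. Throughout,
\[
N=n\min\{\epsilon,\epsilon^2\},\qquad b=\log\tfrac1\beta,\qquad \lambda=\log\tfrac N\beta,\qquad \kappa=\sqrt{1+p/h}.
\]
The letters $c,C$ denote positive universal constants, which may change from line to line. For a multi-index $\nu$ we write $|\nu|=\sum_i\nu_i$.

Algorithm~\ref{alg:avg} is the randomizer of \cite{DJW} with public directions, as used for example in \cite{LCH}. It is repeated when $\epsilon>1$.

\begin{algorithm}[h]
\caption{Euclidean LDP-AVG}\label{alg:avg}
\begin{algorithmic}[1]
\State \textbf{Input:} player $i$ holds $z_i\in\mathbb R^d$ with $\|z_i\|_2\le1$. Put $k=\lceil\epsilon\rceil$ and $\tau=\tanh\frac\epsilon{2k}$.
\State Draw independent public vectors $g_{il}\sim\mathcal N(0,I_d)$ for $i\in[n]$, $l\in[k]$.
\State Player $i$ sends independent signs $y_{il}\in\{\pm1\}$ with means $\tau\|z_i\|_2\,\mathrm{sign}\langle g_{il},z_i\rangle$.
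\State The server outputs $\hat z=\frac{\sqrt{\pi/2}}{nk\tau}\sum_{i,l}y_{il}g_{il}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:avg}
Algorithm~\ref{alg:avg} is $\epsilon$-LDP. With $\bar z=\frac1n\sum_iz_i$, for all $\xi\in\mathbb R^d$ and $t>0$,
\[
\Pr\big[|\langle\hat z-\bar z,\xi\rangle|>C\|\xi\|_2\sqrt{t/N}\big]\le2e^{-t}.
\]
If the $z_i$ are i.i.d., the same holds with $\E z_1$ in place of $\bar z$.
\end{lemma}

\paragraph{Band-limited functions.}
Let $\mathcal B_\omega$ be the space of bounded continuous functions on $\mathbb R^p$ whose Fourier transform is supported in $[-\omega,\omega]^p$. It is closed under bounded, locally uniform limits, and $\mathcal B_\omega\mathcal B_{\omega'}\subseteq\mathcal B_{\omega+\omega'}$. Bernstein's inequality \cite[Chapter 3]{Nik} says that every $f\in\mathcal B_\omega$ is smooth, with
\begin{equation}\label{eq:bern}
\|\partial^\nu f\|_\infty\le\omega^{|\nu|}\|f\|_\infty.
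\end{equation}

\paragraph{Our settings.}
We take $T=1$. By rescaling the loss, a general $T$ multiplies the upper bounds on the risk by $\max\{1,T\}$ and the lower bounds by $\min\{1,T\}$. Convexity is never assumed.

The \emph{minimax risk} $\Risk$ is the infimum of all $\alpha$ with the following property: for every $\mathcal D$, $\mathcal C$ and $(h,1)$-smooth loss, some $\epsilon$-LDP protocol has $\Pr[\Err_D(\tp)>\alpha]\le\beta$ for every $D\in\mathcal D^n$. The \emph{sample complexity} $n^*$ is the least $n_0$ such that $\Risk\le\alpha$ for all $n\ge n_0$.

Divide $[0,1]^p$ into cubes of side $1/\lceil N\rceil$, and let $\mathcal C'$ contain one point of $\mathcal C$ from each cube that meets $\mathcal C$. Our servers minimize an estimate $\tilde L$ over $\mathcal C'$. Since $\hat L$ is $1$-Lipschitz in the $\ell_1$ norm,
\begin{equation}\label{eq:net}
\Err_D(\tp)\le2\max_{\mathcal C'}|\tilde L-\hat L|+p/N.
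\end{equation}

\section{High Privacy Case}

The values of a smooth loss at nearby points are redundant. Our players therefore report only the corrections from one scale to the next.

Let $G_j=2^{-j}\mathbb Z^p\cap[0,1]^p$, and let $[\theta]_j\in G_j$ be $\theta$ rounded down in each coordinate. Let $P_vf$ be the Taylor polynomial of $f$ of degree $h-1$ at $v$. For $v\in G_j$ and $|\nu|<h$, put
\[
a_{j,v,\nu}(f)=e^{-p}\,2^{j(h-|\nu|)}\,\partial^\nu\big(f-P_{[v]_{j-1}}f\big)(v),
\]
where the subtracted polynomial is zero for $j=0$. For $(h,1)$-smooth $f$ these numbers lie in $[-1,1]$. This follows from Taylor's theorem, since $\|v-[v]_{j-1}\|_1\le p2^{-j}$ and $p^k/k!\le e^p$. At level $j$ they form a vector $a_j(f)$ of length $d_j\le2^{2p+h}2^{jp}$. Telescoping gives
\begin{equation}\label{eq:tel}
\Pi_Jf(\theta):=P_{[\theta]_J}f(\theta)=e^p\sum_{j=0}^J2^{-jh}\sum_{|\nu|<h}a_{j,[\theta]_j,\nu}(f)\,\frac{(2^j(\theta-[\theta]_j))^\nu}{\nu!}.
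\end{equation}

Taylor's theorem bounds the error of $\Pi_Jf$ by $(p2^{-J})^h/h!$, which is too large in high dimension. The next lemma lets the server replace the factor $(p/h)^h$ by roughly its square root.

\begin{lemma}\label{lem:rec}
Let $h\ge2$ and $2^J\ge12\kappa$. There is a linear operator $\mathcal S$ on bounded functions on $[0,1]^p$ such that, for every $(h,1)$-smooth $f$ and every bounded $g$,
\[
\|f-\mathcal Sg\|_\infty\le(9\kappa2^{-J})^h+2\cdot3^p\,\|\Pi_Jf-g\|_\infty .
\]
\end{lemma}

\begin{algorithm}[h]
\caption{Local Taylor Mechanism (for $h\ne p/2$)}\label{alg:taylor}
\begin{algorithmic}[1]
\State \textbf{Input:} records $x_i$, loss $\ell$, privacy parameter $\epsilon$, depth $J$.
\State Put $j_*=J$ if $h<p/2$ and $j_*=0$ otherwise. Put $q_j=\frac14\,2^{-|j-j_*|/2}$.
\For{each player $i$}
\State Form $z_i=\big(\sqrt{q_j/d_j}\;a_j(\ell(\cdot,x_i))\big)_{0\le j\le J}$ and report it by Algorithm~\ref{alg:avg}.
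\EndFor
\For{the server}
\State Multiply block $j$ of $\hat z$ by $\sqrt{d_j/q_j}$ to get $\hat a_j$.
\State Let $g$ be the right side of \eqref{eq:tel} with $\hat a_j$ in place of $a_j(f)$.
\State Output a minimizer of $\tilde L=\mathcal Sg$ over $\mathcal C'$.
\EndFor
\end{algorithmic}
\end{algorithm}

At $h=p/2$ all scales contribute equally, and bounding them separately loses a factor $\sqrt{\log N}$. In that case the players report weighted Chebyshev coefficients, whose squares have a bounded sum over all scales together (Appendix~\ref{app:cheb}).

\begin{theorem}\label{thm:main}
There are universal constants $c,C,C_0>0$ for which the following holds. Let $p\ge1$, $h\in\{2,3,\dots,\infty\}$, $0<\epsilon\le1$, $0<\beta\le1/8$ and $N=n\epsilon^2\ge C_0\log\frac1\beta$. Put $r=\min\{h,p\}$, $\lambda=\log(N/\beta)$ and
\[
\Psi=\begin{cases}
(p/h)^{h/2}\,(\lambda/N)^{h/p}, & h<p/2,\\[2pt]
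\sqrt{(\lambda/N)\log(N/\lambda)}, & h=p/2,\\[2pt]
\sqrt{\log(1/\beta)/N}, & h>p/2.
\end{cases}
\]
Then
\begin{equation}\label{eq:main}
c\min\{1,c^{\,r}\Psi\}\le\Risk\le\min\{1,C^r\Psi\}.
\end{equation}
The upper bound uses one bit per player. The lower bound holds with $\mathcal C=[0,1]^p$. Both also hold for the excess population risk.
\end{theorem}

For fixed $p$ and $h$, the exponent of $1/N$ is $\min\{h/p,1/2\}$, against $h/(2h+4p)$ in Theorem~\ref{thm:old}.

\begin{corollary}\label{cor:n}
There is a universal $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and $p,h,\epsilon,\beta$ as above, $n^*$ lies between $c^p$ and $C^p$ times
\[
\epsilon^{-2}\cdot\begin{cases}
(p/h)^{p/2}\,\alpha^{-p/h}\log\frac1{\alpha\beta}, & h<p/2,\\[2pt]
\alpha^{-2}\log\frac1\alpha\,\log\frac1{\alpha\beta}, & h=p/2,\\[2pt]
\alpha^{-2}\log\frac1\beta, & h>p/2.
\end{cases}
\]
\end{corollary}

\begin{corollary}\label{cor:dim}
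Fix $\alpha\le\alpha_0$, $\beta\le1/8$ and $\epsilon\le1$. Then $(n^*)^{1/p}=\Theta(\sqrt{1+p/h})$, uniformly in $p\ge1$ and $h\ge2$. In particular, $n^*=2^{O(p)}$ if and only if $h=\Omega(p)$.
\end{corollary}

For $h=8$, the bound stated in \cite{WGX,WGSX} is $\tilde O((c_0p^{1/4})^p\alpha^{-(2+p/2)}\epsilon^{-2})$. By Corollary~\ref{cor:dim}, it cannot hold with $c_0$ independent of $p$. The proof there uses an approximation error $O(pk^{-4})$ from values on a grid of step $1/k$. But for $k\le c\sqrt p$, the function $\phi((\theta-v)/8)$ from Lemma~\ref{lem:bump} below, with $v$ the center of a cell, is $(8,1)$-smooth, has height one and vanishes on that grid. Their result for fixed $p$ is unaffected.

\section{Lower Bounds}

We hide the minimizer in one of many bumps with disjoint supports. An $(h,1)$-smooth radial bump of height one needs radius $\Omega(h)$, by Taylor's theorem along an axis. A volume argument then gives only $(c\sqrt p/h)^p$ bumps. To get $(c\sqrt{p/h})^p$, we use a support that is long along the axes but has small volume.

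\begin{lemma}\label{lem:bump}
Let $h\ge2$ be an integer and $W(\xi)=\sum_{i=1}^p\log(1+\xi_i^2)$. There is an $h$ times continuously differentiable $\phi:\mathbb R^p\to[0,1]$ such that
\begin{enumerate}
\item[(a)] $\phi(0)=1$, and $\phi(\xi)\ge1/2$ whenever $\|\xi\|_2^2\le2h$;
\item[(b)] $\|\partial^\nu\phi\|_\infty\le8^{|\nu|}$ for $|\nu|\le h$;
\item[(c)] the support of $\phi$ lies in $\{W\le4096h\}$.
\end{enumerate}
\end{lemma}

In the critical case we use bumps at many scales, arranged in a tree.

\begin{definition}
A \emph{paired tree} is a finite rooted tree in which all nodes of a given depth have the same even number of children, and the children of each node are matched into pairs $w=(w^+,w^-)$. Let $M_j$ be the number of pairs at depth $j$. The depth-$j$ ancestor of a leaf $u$ belongs to a pair $w_j(u)$, in which it has sign $\sigma_j(u)$.

A record assigns a sign $x_w$ to every pair. Given $\mu_j\ge0$ with $\sum_j\mu_j\le1/2$, let $\mathcal P_u$ make these signs independent, with $\E x_{w_j(u)}=\sigma_j(u)\mu_j$ and all other signs unbiased.
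\end{definition}

\begin{lemma}\label{lem:info}
Assign a measurable set $\Theta_u$ to every leaf. Suppose that each point belongs to $\Theta_u$ for at most a fraction $\zeta\le1/2$ of the leaves. If $\beta\le1/8$ and
\[
\eta:=\max_j\frac{\mu_j^2}{M_j}\le\frac1{400N}\log\frac1{\zeta\beta},
\]
then for every $\epsilon$-LDP protocol there is a leaf $u$ such that $\Pr[\tp\notin\Theta_u]>2\beta$ when $D\sim\mathcal P_u^n$.
\end{lemma}

Because of the pairing, $\eta$ is a maximum over depths and not a sum. One difficulty remains: bumps at $J$ scales can add up to an $h$-th derivative of order $J$. We use a stopping time, a standard device for dyadic martingales, to reduce this to $\sqrt J$ while keeping half of the signal.

\section{Low Privacy Case}

For $\epsilon>1$ the effective sample size is $N=n\epsilon$. When $h>p/2$ there is a further gain, because a player can send about $\epsilon$ coarse coefficients almost exactly.

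\begin{theorem}\label{thm:low}
Let $2\le h<\infty$, $\epsilon>1$, $\beta\le1/8$ and $N=n\epsilon\ge C_0b$. The upper bound in \eqref{eq:main} holds for the empirical risk. Suppose also that $n\ge C_0\,\epsilon^{\max\{1,2h/p\}}\lambda$. If $h\le p/2$, the lower bound in \eqref{eq:main} holds too. If $h>p/2$, then
\[
\Risk=\Theta_h\Big(\epsilon^{-h/p}\sqrt{\log(\epsilon/\beta)/n}\Big),
\]
with constants depending only on $h$.
\end{theorem}

\section{Conclusion and Discussion}

For $\epsilon\le1$, we have determined the sample complexity of smooth risk minimization under non-interactive LDP up to a universal constant in the base of the exponential. We do not determine that constant. Our hard losses are non-convex, so convexity may allow a better dependence on $p$ at moderate accuracy. Finally, we optimized the number of players and not the running time. Attaining the same rates with $O(1)$ evaluations of the loss per player, as \cite{WGX} do for their rate, is a natural next step.

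\begin{thebibliography}{99}\small
\bibitem{BCO} L. P. Barnes, W.-N. Chen and A. \"Ozg\"ur. Fisher information under local differential privacy. arXiv:2005.10783, 2020.
\bibitem{BBNS} J. B{\l}asiok, M. Bun, A. Nikolov and T. Steinke. Towards instance-optimal private query release. SODA, 2019.
\bibitem{DF} Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
\bibitem{DJW} J. Duchi, M. Jordan and M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.
\bibitem{DR} J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{DRV} C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. FOCS, 2010.
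\bibitem{ENP} A. Edmonds, A. Nikolov and T. Pitassi. Learning versus refutation in noninteractive local differential privacy. Preprint, 2022.
\bibitem{ENU} A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.
\bibitem{HS} S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. J. Complexity, 1999.
\bibitem{KLNRS} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? SIAM J. Comput., 2011.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat. Nauk, 1959.
\bibitem{Krieg} D. Krieg. Uniform recovery of high-dimensional $C^r$-functions. arXiv:1805.06220, 2018.
\bibitem{LCH} Y. Liu, X. Chang and Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.
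\bibitem{Nik} S. M. Nikol'skii. \emph{Approximation of Functions of Several Variables and Imbedding Theorems}. Springer, 1975.
\bibitem{STU} A. Smith, A. Thakurta and J. Upadhyay. Is interaction necessary for distributed private learning? IEEE S\&P, 2017.
\bibitem{Ullman} J. Ullman. Tight lower bounds for locally differentially private selection. arXiv:1802.02638, 2018.
\bibitem{WGSX} D. Wang, M. Gaboardi, A. Smith and J. Xu. Empirical risk minimization in the non-interactive local model of differential privacy. JMLR 21(200), 2020.
\bibitem{WGX} D. Wang, M. Gaboardi and J. Xu. Empirical risk minimization in non-interactive local differential privacy: efficiency and high dimensional case. arXiv:1802.04085, 2018.
\end{thebibliography}

\appendix

\section{Details in Section 3}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Each sign has likelihood ratio at most $(1+\tau)/(1-\tau)=e^{\epsilon/k}$, which gives privacy. By rotation invariance, $\E[y_{il}g_{il}]=\tau\sqrt{2/\pi}\,z_i$, so $\hat z$ is unbiased. The variables $y_{il}\langle g_{il},\xi\rangle$ are independent and have absolute value $|\langle g_{il},\xi\rangle|$. After centering, they are sub-Gaussian with parameter $C\|\xi\|_2$. The tail bound follows because $nk\tau^2\ge cN$. For i.i.d.\ inputs, add Hoeffding's bound for $\langle\bar z-\E z_1,\xi\rangle$. This costs $C\|\xi\|_2\sqrt{t/n}$, which is absorbed when $\epsilon\le1$. The i.i.d.\ statement is meant, and used, only in this range.
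\end{proof}

We also record that, for $C_0$ large enough, $N\ge C_0b$ implies
\begin{equation}\label{eq:large}
\lambda\ge4\qquad\text{and}\qquad N/\lambda\ge12800.
\end{equation}
Indeed, if $N=be^y$ with $y\ge\log C_0$, then $y\le\lambda\le b(y+2)$.

\section{Details in Section 4}

The upper bounds below hold for the empirical risk at every $\epsilon>0$. For the population risk with $\epsilon\le1$, replace $\hat L$ by $L_{\mathcal P}$, which is also $(h,1)$-smooth, and use the i.i.d.\ form of Lemma~\ref{lem:avg}.

\subsection{Proof of Lemma~\ref{lem:rec}}

Put $\delta=2^{-J}$, $s=3\kappa\delta\le1/4$ and $m=\lfloor h/2\rfloor\ge h/3$. All norms are supremum norms or the induced operator norms.

\emph{Operators.} Let $A_i$ be piecewise linear interpolation in coordinate $i$ on the grid of step $\delta$, and let $R_i=I-A_i$. Then $\|A_i\|=1$ and $\|R_i\|\le2$. For $t$ in a grid interval $[t^-,t^+]$, put $w(t)=(t-t^-)(t^+-t)/2\le\delta^2/8$. Define
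\[
K_if(\theta)=-\frac{w(\theta_i)}{s^2}\big(f(\theta)-2f(\theta\pm se_i)+f(\theta\pm2se_i)\big),
\]
with the plus sign if $\theta_i\le1/2$ and the minus sign otherwise. Then $\|K_i\|\le\delta^2/(2s^2)=1/(18\kappa^2)$. Operators in different coordinates commute. We write $A_S,R_S,K_S$ for products over $i\in S$.

Expand $I=\prod_i(A_i+R_i)$, and group the terms with at least $m$ factors $R_i$ by the first $m$ of them. With $S^-=\{i\notin S:i<\max S\}$, this gives
\begin{equation}\label{eq:split}
I=\mathcal E+\sum_{|S|=m}A_{S^-}R_S,\qquad \mathcal E=\sum_{|S|<m}R_SA_{[p]\setminus S}.
\end{equation}
Let $\mathcal K=\sum_{|S|=m}A_{S^-}K_S$. Since $\binom pm\le(ep/m)^m\le(9\kappa^2)^m$, we have $\|\mathcal K\|\le2^{-m}\le1/2$. Define $\mathcal S=(I-\mathcal K)^{-1}\mathcal E$. Then
\begin{equation}\label{eq:three}
\|f-\mathcal Sg\|\le2\|f-\mathcal Ef-\mathcal Kf\|+2\|\mathcal E(f-\Pi_Jf)\|+2\|\mathcal E\|\,\|\Pi_Jf-g\|.
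\end{equation}
In the last term, $\|\mathcal E\|\le\sum_k\binom pk2^k=3^p$.

\emph{First term.} In one variable, the integral formula for divided differences writes both $R_if(t)$ and $K_if(t)$ as $-w(t)$ times an average of $f''$. The averages are over points within $\delta$ and $2s$ of $t$, respectively, and their weights do not depend on $f$. So for $|S|=m$, both $R_Sf(\theta)$ and $K_Sf(\theta)$ equal $\prod_{i\in S}(-w(\theta_i))$ times an average of $(\prod_{i\in S}\partial_i^2)f$.

If $h=2m$, the two averages differ by at most $2$. If $h=2m+1$, the averaged function is $1$-Lipschitz in $\ell_1$, so they differ by at most $m(\delta+2s)\le3ms$. In both cases \eqref{eq:split} gives
\[
\|f-\mathcal Ef-\mathcal Kf\|\le(9\kappa^2)^m(\delta^2/8)^m\,3m\,s^{h-2m}=3m\,8^{-m}s^h\le s^h.
\]

\emph{Second term.} The operator $\mathcal E$ evaluates its argument only at points with fewer than $m$ coordinates off the grid. At such a point $\|\theta-[\theta]_J\|_1\le m\delta$, so $|f-\Pi_Jf|\le(m\delta)^h/h!\le(e\delta/2)^h$. The absolute weights of these evaluations sum to at most
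\[
\sum_{k<m}\binom pk2^k\le2^m\binom{p+m}m\le\big(2e(1+p/m)\big)^m\le(6e\kappa^2)^{h/2}.
\]
Hence $\|\mathcal E(f-\Pi_Jf)\|\le(5.5\,\kappa\delta)^h$. Since $2(3^h+5.5^h)\le9^h$ for $h\ge2$, the lemma follows from \eqref{eq:three}. \qed

\subsection{Upper Bound in Theorem~\ref{thm:main} for $h\ne p/2$}

Assume first that $h$ is finite. Since $\sum_jq_j\le1$, we have $\|z_i\|_2\le1$, so Algorithm~\ref{alg:taylor} is $\epsilon$-LDP. The coefficients are linear in the function. Apply Lemma~\ref{lem:avg} to each coordinate of block $j$ with
\[
t=\log\frac{2d_j}{q_j\beta}\le C(p+h)(j+j_*+b).
\]
By \eqref{eq:tel}, the bound $\sum_\nu1/\nu!\le e^p$ and a union bound, with probability $1-\beta$,
\begin{equation}\label{eq:noise}
\begin{aligned}
\|\Pi_J\hat L-g\|_\infty&\le e^{2p}\sum_j2^{-jh}\|\hat a_j-a_j(\hat L)\|_\infty\\
&\le C^{p+h}\sum_j2^{j(p/2-h)+|j-j_*|/4}\sqrt{\frac{j+j_*+b}N}.
\end{aligned}
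\end{equation}
As $|p/2-h|\ge1/2$, the last sum is at most a universal constant times its term at $j_*$.

\emph{Case $h<p/2$.} If $12\kappa\le2^J\le N$, Lemma~\ref{lem:rec} and \eqref{eq:noise} give
\[
\|\tilde L-\hat L\|_\infty\le(9\kappa2^{-J})^h+C_1^p\,2^{J(p/2-h)}\sqrt{\lambda/N}
\]
for a universal $C_1\ge1$. Let $J$ be the largest integer with $2^J\le C_1^{-2}(N/\lambda)^{1/p}$. Note that $\kappa^2\le2p/h$.

If $2^J<12\kappa$, then $24C_1^2\kappa(\lambda/N)^{1/p}>1$. So $C^h\Psi\ge1$, and any output suffices. Otherwise the second term is at most $2^{-Jh}$, and the total is at most $(C\kappa)^h(\lambda/N)^{h/p}$. The term $p/N$ in \eqref{eq:net} is absorbed because $\kappa^h\ge p/2$.

\emph{Case $h>p/2$.} Replace $h$ by $\min\{h,2p\}$, which also covers $h=\infty$. The bound \eqref{eq:noise} is then $C^p\sqrt{b/N}$ for every $J$. Choose $J$ with $2^J\ge12\kappa N$, and apply Lemma~\ref{lem:rec} and \eqref{eq:net}. The claim follows since $p\le2r$. \qed

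\subsection{Upper Bound in Theorem~\ref{thm:main} for $h=p/2$}\label{app:cheb}

Use the variables $t_i=2\theta_i-1$, which only decreases the derivative bounds. Let $\varpi$ be the arcsine probability measure on $[-1,1]$. Let $\mathsf T_k$, $k\in\mathbb N_0^p$, be the tensor Chebyshev polynomials, orthonormal for $\varpi^p$, so that $|\mathsf T_k|\le2^{p/2}$. Put $c_k(f)=\int f\,\mathsf T_k\,d\varpi^p$ and $\rho_k=\max\{1,|k|/h\}^h$. We claim that every $(h,1)$-smooth $f$ satisfies
\begin{equation}\label{eq:ellipsoid}
\sum_k\rho_k^2c_k(f)^2\le81^h.
\end{equation}

In one variable, differentiating Chebyshev's equation $l$ times gives
\[
-\big((1-t^2)^{l+1/2}\,\mathsf T_k^{(l+1)}\big)'=(k^2-l^2)(1-t^2)^{l-1/2}\,\mathsf T_k^{(l)}.
\]
Let $\langle\cdot,\cdot\rangle_\nu$ be the inner product for the measure $\prod_i(1-t_i^2)^{\nu_i}\,d\varpi^p$. Repeated integration by parts gives, for $|\nu|=h$,
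\[
\langle\partial^\nu f,\partial^\nu\mathsf T_k\rangle_\nu=\Lambda_{k,\nu}\,c_k(f),\qquad \Lambda_{k,\nu}=\prod_i\prod_{l<\nu_i}(k_i^2-l^2)\ge\prod_i\binom{k_i}{\nu_i}^2.
\]
Taking $f=\mathsf T_{k'}$ in this identity shows that the $\partial^\nu\mathsf T_k$ are orthogonal, with squared norms $\Lambda_{k,\nu}$. Bessel's inequality then gives $\sum_k\Lambda_{k,\nu}c_k(f)^2\le1$.

There are at most $2^{p+h}=8^h$ indices $\nu$ with $|\nu|=h$. By Vandermonde's identity and Cauchy--Schwarz, $\binom{|k|}h^2\le8^h\sum_{|\nu|=h}\Lambda_{k,\nu}$. Since $\rho_k\le\max\{1,\binom{|k|}h\}$, the left side of \eqref{eq:ellipsoid} is at most $1+64^h$. This proves the claim.

Let $K=\lceil N/\lambda\rceil$. Each player reports $(9^{-h}\rho_kc_k(\ell(\cdot,x_i)))_{k\in\{0,\dots,K-1\}^p}$ by Algorithm~\ref{alg:avg}. The server uses
\[
\tilde L=\sum_k\prod_i(1-k_i/K)\;9^h\rho_k^{-1}\hat z_k\,\mathsf T_k.
\]
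After the substitution $t_i=\cos\vartheta_i$, the mean of $\tilde L$ is the convolution of $\hat L$ with a product of Fej\'er kernels. Each kernel is a probability density with second moment $O(1/K)$. So the bias is at most $Cp/\sqrt K$.

The number of $k$ with $|k|\le2^lh$ is $\binom{2^lh+p}p\le(2e\,2^l)^p$. Hence the set $|k|\le h$, and each shell $2^{l-1}h<|k|\le2^lh$, contributes at most $(4e)^p$ to $\sum_k\rho_k^{-2}$. The reported indices have $|k|\le2hK$, so over them $\sum_k\rho_k^{-2}\le C^p\log K$. Thus the noise at a given point is $\langle\hat z-\bar z,\xi\rangle$ with $\|\xi\|_2^2\le C^h\log K$.

Apply Lemma~\ref{lem:avg} at each point of $\mathcal C'$, with $t=\log(2|\mathcal C'|/\beta)\le Cp\lambda$. By \eqref{eq:net}, $\Err_D\le C^h\sqrt{(\lambda/N)\log(N/\lambda)}$ with probability $1-\beta$. \qed

\subsection{Proof of Corollaries~\ref{cor:n} and~\ref{cor:dim}}

For $X\ge2$, the condition $N\ge CX\log(X/\beta)$ implies $N/\lambda\ge X$. Take $X=C^p(p/h)^{p/2}\alpha^{-p/h}$ if $h<p/2$, and $X=C^p\alpha^{-2}\log\frac1\alpha$ if $h=p/2$. Then $\Risk\le\alpha$ by Theorem~\ref{thm:main}, and $\log(X/\beta)\le C^p\log\frac1{\alpha\beta}$. The upper bound for $h>p/2$ is immediate.

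For the lower bounds we use \eqref{eq:param} below, which holds for every $h$. For $\alpha_0$ small, applying it at $n=\lceil C_0b/\epsilon^2\rceil$ shows that $n^*\epsilon^2\ge C_0b$. Applying it at $n=n^*$ then gives $N/b\ge c\alpha^{-2}$. Hence $\lambda\ge\log\frac1{\alpha\beta}$ and $\log(N/\lambda)\ge c\log\frac1\alpha$. Substituting these in $c^{r+1}\Psi\le\alpha$ proves Corollary~\ref{cor:n}. Taking $p$-th roots proves Corollary~\ref{cor:dim}. \qed

\section{Details in Section 5}

\subsection{Proof of Lemma~\ref{lem:bump}}

We build $\phi$ as an infinite product of band-limited cutoffs that become increasingly sharp.

The function $g(t)=1-(\sin t/t)^2$ takes values in $[0,1]$, and its Fourier transform is supported in $[-2,2]$. It satisfies $\frac14\min\{1,t^2\}\le g(t)\le t^2/3$. Put $Y(\xi)=\sum_{i\le p}\sum_{l\ge0}g(2^{-l}\xi_i)$. For $y\ge0$,
\[
\log(1+y)=\sum_{l\ge0}\log\frac{1+4^{-l}y}{1+4^{-l-1}y}\le2\sum_{l\ge0}\min\{1,4^{-l}y\}.
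\]
Therefore $W(\xi)/8\le Y(\xi)\le\|\xi\|_2^2$.

For $k\ge0$, let $Z_k$ be a sum of independent Bernoulli variables, with $8^k$ variables of mean $g(2^{-l}\xi_i)$ for each $(i,l)$. Thus $\E Z_k=8^kY(\xi)$. Put $R=256h$ and $R_k=R(2-2^{-k})$, and define
\[
\chi_k(\xi)=\Pr[Z_k\le8^kR_k],\qquad \Phi_k=\chi_0\chi_1\cdots\chi_k,\qquad \phi=\lim_k\Phi_k.
\]
If we keep only the variables with $l\le l_0$, then $\chi_k$ is multilinear in their means. Its bandwidth in each coordinate is therefore at most $8^k\sum_l2^{1-l}\le4\cdot8^k$. These truncations converge locally uniformly as $l_0\to\infty$, since the omitted means have a sum tending to zero. Hence $\chi_k\in\mathcal B_{4\cdot8^k}$ and $\Phi_k\in\mathcal B_{5\cdot8^k}$.

For a Bernoulli sum $Z$ of mean $\mu$, the Chernoff bounds state that $\Pr[Z\le y]\le e^{-(\mu-y)^2/(2\mu)}$ for $y\le\mu$, and $\Pr[Z\ge y]\le e^{-(y-\mu)^2/(2y)}$ for $y\ge\mu$. The midpoint of $R_k$ and $R_{k+1}$ is at distance $R2^{-k-2}$ from both, and all three numbers are below $2R$. If $Y$ is at least the midpoint, then
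\[
\chi_k\le\exp\Big(-\frac{8^k(R2^{-k-2})^2}{4R}\Big)=e^{-4h2^k}.
\]
If $Y$ is at most the midpoint, the same bound holds for $1-\chi_{k+1}$. So everywhere
\begin{equation}\label{eq:incr}
0\le\Phi_k-\Phi_{k+1}\le\chi_k(1-\chi_{k+1})\le e^{-4h2^k}.
\end{equation}
By \eqref{eq:bern}, the series $\phi=\chi_0-\sum_k(\Phi_k-\Phi_{k+1})$ converges uniformly together with its derivatives up to order $h$. For $1\le|\nu|\le h$,
\[
\|\partial^\nu\phi\|_\infty\le4^{|\nu|}\Big(1+\sum_{k\ge0}\big(10\cdot8^ke^{-4\cdot2^k}\big)^h\Big)\le2\cdot4^{|\nu|}.
\]
This proves (b). If $W\ge4096h$, then $Y\ge2R$, so $\chi_k\to0$ and $\phi=0$. This proves (c).

At $\xi=0$ all $Z_k$ vanish, so $\phi(0)=1$. If $\|\xi\|_2^2\le2h$, Markov's inequality gives $\chi_0\ge1-1/128$. Then \eqref{eq:incr} gives $\phi\ge1/2$, which proves (a). \qed

\subsection{Proof of Lemma~\ref{lem:info}}

Let $\mathcal P_0$ be the uniform distribution on records, with expectation $\E_0$. For a pair $w$ at depth $j$, take any leaf $u$ with $w_j(u)=w$ and put
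\[
f_w(x)=x_w\prod_{i<j}\big(1+\sigma_i(u)\mu_ix_{w_i(u)}\big).
\]
This does not depend on the choice of $u$. The density $\rho_u=d\mathcal P_u/d\mathcal P_0$ is at least $1/2$, and
\[
\rho_u-1=\sum_j\sigma_j(u)\mu_jf_{w_j(u)}.
\]
Listed in order of depth, the $f_w$ are martingale differences under $\mathcal P_0$, bounded by $2$. By Hoeffding's lemma, $\E_0\exp(\sum_wt_wf_w)\le\exp(2\|t\|_2^2)$.

Let $q$ be a density with respect to $\mathcal P_0$, and put $m_w=\E_0[qf_w]$. The variational formula for entropy gives $\langle t,m\rangle\le\E_0[q\log q]+2\|t\|_2^2$. Taking $t=m/4$ yields $\|m\|_2^2\le8\,\E_0[q\log q]$.

For a uniform leaf $u$, the sign $\sigma_j(u)$ is uniform given $w_j(u)$, and $w_j(u)$ determines all earlier pairs and signs. So the cross terms vanish in
\begin{equation}\label{eq:level}
\E_u\big(\E_0[q(\rho_u-1)]\big)^2=\sum_j\frac{\mu_j^2}{M_j}\sum_{w\text{ at depth }j}m_w^2\le8\eta\,\E_0[q\log q].
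\end{equation}

Fix the public randomness and one player. Let $q_y$ be the posterior density of her record given her message $y$, under $\mathcal P_0$. The likelihood ratio of $y$ under $\mathcal P_u$ and $\mathcal P_0$ is $\varrho=\E_0[q_y\rho_u]\ge1/2$. The symmetrized Kullback--Leibler divergence between the two message laws is $\E_y[(\varrho-1)\log\varrho]\le2\,\E_y(\varrho-1)^2$. By \eqref{eq:level}, its average over $u$ is at most $16\eta I$, where $I$ is the mutual information between record and message under $\mathcal P_0$.

Any two output laws of an $\epsilon$-LDP randomizer have divergence at most $\min\{\epsilon,\epsilon(e^\epsilon-1)\}$ \cite{DRV}. By convexity, $I\le2\min\{\epsilon,\epsilon^2\}$.

Now compare two experiments with a uniform leaf $u$. In the first $D\sim\mathcal P_u^n$, and in the second $D\sim\mathcal P_0^n$. Messages are independent given $u$ and the public randomness. So the two joint laws of $u$ and the transcript have symmetrized divergence at most $32\eta N\le0.08\log\frac1{\zeta\beta}$.

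Suppose the lemma fails. Then the event $\tp\in\Theta_u$ has probability $s\ge1-2\beta\ge3/4$ in the first experiment, and $s'\le\zeta\le1/2$ in the second. By data processing, the symmetrized divergence is at least
\[
(s-s')\log\frac{s(1-s')}{s'(1-s)}\ge\frac14\log\frac3{16\zeta\beta}\ge\frac1{12}\log\frac1{\zeta\beta},
\]
where we used $1/(\zeta\beta)\ge16$. Since $1/12>0.08$, this is a contradiction. \qed

\subsection{Lower Bound in Theorem~\ref{thm:main} for $h\ne p/2$}

We take $\mathcal C=[0,1]^p$ and draw $D$ at random. If a protocol fails with probability more than $\beta$ on a random dataset, it does so on some fixed dataset. For the population risk, replace the empirical averages below by expectations. Besides \eqref{eq:large}, we use
\begin{equation}\label{eq:standing}
n\ge12800\lambda,\qquad (N/n)^2\le N/\lambda.
\end{equation}
For $\epsilon\le1$ these follow from \eqref{eq:large}, since $N\le n$.

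\begin{lemma}\label{lem:one}
Let $M\ge12800N/n$ be an integer with $\mu:=\sqrt{M\log(2M/\beta)/(400N)}\le1/2$. Let $\phi_v:[0,1]^p\to[0,1]$ be $2M$ continuous functions with disjoint supports, each attaining the value $1$. Match them into pairs $w$, and let $\tilde\phi_v$ satisfy $\|\tilde\phi_v-\phi_v\|_\infty\le1/(20M)$. Suppose that, for some $a>0$ and all signs $x_w$,
\[
\ell(\theta,x)=\frac12-\frac a2\sum_wx_w\big(\tilde\phi_{w^+}(\theta)-\tilde\phi_{w^-}(\theta)\big)
\]
is $(h,1)$-smooth with values in $[0,1]$. Then $\Risk\ge a\mu/8$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:info} to the tree of depth one, with $\Theta_u=\operatorname{supp}\phi_u$ and $\zeta=1/(2M)$. For some $u$, the output misses $\Theta_u$ with probability more than $2\beta$. By Hoeffding's inequality, all averages $\bar x_w$ are within $\mu/4$ of their means, except with probability $2Me^{-n\mu^2/32}\le\beta$.

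In that event, $\sum_w\bar x_w(\phi_{w^+}-\phi_{w^-})$ has maximum at least $3\mu/4$, and is at most $\mu/4$ outside $\Theta_u$. Replacing $\phi_v$ by $\tilde\phi_v$ changes it by at most $M\cdot\frac54\mu\cdot\frac1{10M}=\mu/8$. So $\Err_D\ge a\mu/8$ with probability more than $\beta$.
\end{proof}

\emph{A bound for every $h$.} Let $\epsilon\le1$ and $M=12800$. Then $\mu\le1/2$ if $C_0$ is large. Take tent functions of $\theta_1$ for the $\phi_v$, and polynomials in $\theta_1$ for the $\tilde\phi_v$. This is a fixed finite family of polynomials, so a universal $a>0$ makes the loss $(\infty,1)$-smooth with values in $[0,1]$. Hence, for all $h$ and $p$,
\begin{equation}\label{eq:param}
\Risk\ge c\sqrt{b/N}.
\end{equation}
This settles the case $h>p/2$.

\emph{Packing the bumps.} Let $h$ be finite, $\omega=4096h$ and $0<s\le8$. Choose a maximal set $V\subseteq[0,1]^p$ with $W((v-v')/s)>4\omega$ for distinct $v,v'\in V$. Since $W(\xi+\xi')\le2W(\xi)+2W(\xi')$, the functions $\phi_v(\theta)=\phi((\theta-v)/s)$ have disjoint supports. By Lemma~\ref{lem:bump}(b), $(s/8)^h\phi_v$ is $(h,1)$-smooth.

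Using $(1+t^2)^{\kappa^2}\ge1+\kappa^2t^2$, we get
\[
\operatorname{vol}\{W\le4\omega\}\le e^{4\omega\kappa^2}\int e^{-\kappa^2W(\xi)}\,d\xi\le e^{16384(h+p)}(\pi/\kappa)^p.
\]
By maximality, the sets $v+s\{W\le4\omega\}$ cover the cube. So $|V|\ge(c_1^{1+h/p}\kappa/s)^p$ for a universal $c_1>0$. The choice $s=\min\{8,\,c_1^{1+h/p}\kappa(2M)^{-1/p}\}$ gives at least $2M$ bumps. Apply Lemma~\ref{lem:one} with $\tilde\phi_v=\phi_v$ and $a=(s/8)^h$. For every $M$ allowed there,
\begin{equation}\label{eq:pack}
\Risk\ge\frac\mu8\min\Big\{1,\big(c^{1+h/p}\kappa M^{-1/p}\big)^h\Big\}.
\end{equation}

Now let $h\le p/2$ and $M=\lceil N/\lambda\rceil$. By \eqref{eq:standing}, $M\ge12800N/n$. By \eqref{eq:large}, $\lambda/2\le\lambda-\log\lambda\le\log(2M/\beta)\le\lambda$, so $1/800\le\mu^2\le1/200$. Therefore
\begin{equation}\label{eq:sub}
\Risk\ge c\min\big\{1,(c\kappa)^h(\lambda/N)^{h/p}\big\}.
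\end{equation}
This settles the case $h<p/2$. \qed

\subsection{Lower Bound in Theorem~\ref{thm:main} for $h=p/2$}

Take $\phi$ from Lemma~\ref{lem:bump} with $h+1$ in place of $h$, and put $\omega=4096(h+1)$. Let $B$ be the least even integer with $B\ge4e^{\omega/2}$, and let $H=8^{h+1}5^pe^\omega$. Then $B,H\le C^h$, and $H\le B^4\le B^p$ because $p=2h\ge4$.

Let $J$ be the largest integer with $B^{3Jp}\le N/\lambda$. If $J<8$, then $\log(N/\lambda)\le Ch^2$, and \eqref{eq:sub} already gives the claim. So assume $J\ge8$.

\emph{The tree.} For $j\le3J$, the nodes at depth $j$ are the grid cells of side $B^{-j}$, each identified with its lower corner. Inside each parent cell, match the children so that $w^-=w^++\frac12B^{1-j}e_1$. Thus $M_j=B^{jp}/2$. Put
\[
\psi_w(\theta)=\phi\big(B^j(\theta-w^+)\big)-\phi\big(B^j(\theta-w^-)\big).
\]
The support of $\phi$ lies in $[-B/4,B/4]^p$. So the support of $\psi_w$ has $\ell_\infty$-diameter at most $B^{1-j}$, and each of its two terms vanishes on the other cell of the pair. By Lemma~\ref{lem:bump}(a), every leaf $u$ satisfies
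\begin{equation}\label{eq:gain}
\sigma_j(u)\,\psi_{w_j(u)}(u)\ge1/2.
\end{equation}
For any $\xi$, the number of $k\in\mathbb Z^p$ with $W(\xi-k)\le\omega$ is at most $e^\omega\sum_ke^{-W(\xi-k)}\le e^\omega(1+\pi)^p$. Hence
\begin{equation}\label{eq:overlap}
\sum_{w\text{ at depth }j}|\partial^\nu\psi_w(\theta)|\le HB^{j|\nu|}\qquad(|\nu|\le h+1).
\end{equation}

\emph{The loss.} Put $\tau=3^{h+1}H\sqrt J+2pH$. Given a record $x$, set $F_{2J}=0$ and
\[
F_j=F_{j-1}+B^{-jh}\sum_{w\text{ at depth }j}\iota_wx_w\psi_w\qquad(2J<j\le3J).
\]
Here $\iota_w=1$ if all partial derivatives of $F_{j-1}$ of order $h$ are bounded by $\tau$ on $\operatorname{supp}\psi_w$, and $\iota_w=0$ otherwise. Note that $\iota_w$ depends only on signs at smaller depths.

At a given point, a derivative of order $h$ changes only while its absolute value is at most $\tau$, and then by at most $H$. So it never exceeds $\tau+H$. By \eqref{eq:overlap}, derivatives of lower order never exceed $H$. Thus, with $a=1/(2\tau+2H)\ge c^h/\sqrt J$, the loss $\ell=\frac12-aF_{3J}$ is $(h,1)$-smooth with values in $[0,1]$.

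\emph{The distributions.} Let $\zeta=B^{-Jp}$ and $\gamma^2=\frac1{800N}\log\frac1{\zeta\beta}$. Since $B^{Jp}\le N/\lambda<B^{6Jp}$, we have $\lambda/12\le\log\frac1{\zeta\beta}\le\lambda$. In particular $\gamma\ge\frac1{100}\sqrt{\lambda/N}$.

Put $\mu_j=\gamma B^{jh}$ for $j>2J$, and $\mu_j=0$ otherwise. Then $\sum_j\mu_j\le2\gamma B^{3Jh}\le1/2$ and $\eta=2\gamma^2$. Let $\Theta_u=\{\theta:\|\theta-u\|_\infty\le B^{-2J}\}$. Each point lies in $\Theta_u$ for at most a fraction $(3B^{-2J})^p\le\zeta$ of the leaves. By Lemma~\ref{lem:info}, there is a leaf $u$ with $\Pr[\tp\notin\Theta_u]>2\beta$ under $\mathcal P_u^n$. Fix this leaf.

\emph{The signal survives the stopping rule.} Let $x\sim\mathcal P_u$, $|\nu|=h$ and $2J<j\le3J$. The value $\partial^\nu F_{j-1}(u)$ is a sum of at most $J$ increments bounded by $H$. Given the signs at smaller depths, the increment at depth $i$ has mean at most $H\mu_i$ in absolute value. So the $L_2$ norm of the sum is at most $H\sqrt J+H/2\le2H\sqrt J$. By Markov's inequality and a union bound over at most $8^h$ indices, with probability at least $1/2$,
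\[
\max_{|\nu|=h}|\partial^\nu F_{j-1}(u)|\le3^{h+1}H\sqrt J.
\]
By \eqref{eq:overlap}, the derivatives of $F_{j-1}$ of order $h+1$ are bounded by $2HB^{j-1}$. The support of $\psi_{w_j(u)}$ contains $u$ and has $\ell_1$-diameter at most $pB^{1-j}$. On it, the derivatives of order $h$ are therefore within $2pH$ of their values at $u$. It follows that $\pi_j:=\Pr[\iota_{w_j(u)}=1]\ge1/2$.

As $\iota_w$ and $x_w$ are independent,
\[
\E F_{3J}=\gamma\sum_{2J<j\le3J}\pi_j\,\sigma_j(u)\,\psi_{w_j(u)}.
\]
This function vanishes outside $\Theta_u$. By \eqref{eq:gain}, it is at least $\gamma J/4$ at $u$.

\emph{Sampling error.} There are at most $B^{3Jp}\le N/2$ pairs. By Hoeffding's inequality, with probability $1-\beta$ every empirical average of $\iota_wx_w$ is within $\sqrt{2\lambda/n}$ of its mean. By \eqref{eq:standing}, $\sqrt{N/n}\le(N/\lambda)^{1/4}\le B^{3(J+1)p/4}$. So by \eqref{eq:overlap}, the empirical average of $F_{3J}$ differs from $\E F_{3J}$ everywhere by at most
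\[
HB^{-Jp}\sqrt{2\lambda/n}\le\sqrt2\,B^{(7-J)p/4}\sqrt{\lambda/N}\le\frac{\sqrt2}B\sqrt{\lambda/N}\le\frac\gamma2\le\frac{\gamma J}{16}.
\]

With probability more than $\beta$, we thus have $\Err_D\ge a\gamma J/8\ge c^h\sqrt{J\lambda/N}$. Finally, $J\ge\log(N/\lambda)/(6p\log B)$ and $p\log B\le Ch^2$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Details in Section 6}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Appendix B proves the upper bound in \eqref{eq:main} for every $\epsilon$. The extra assumption on $n$ implies \eqref{eq:standing}, so the lower bounds for $h\le p/2$ hold with the same proofs.

Let $h>p/2$ and $\lambda'=\log(\epsilon/\beta)\le\lambda$. From now on constants may depend on $h$, and hence also on $p<2h$. For the lower bound, take $M=\lceil12800\epsilon\rceil$ in \eqref{eq:pack}. Then $\mu^2$ is within universal constant factors of $\lambda'/n$, so $\mu\le1/2$ for $C_0$ large. This gives $\Risk=\Omega(\epsilon^{-h/p}\sqrt{\lambda'/n})$.

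For the upper bound, let $j_*$ be the largest integer with $2^{j_*p}\le c_h\epsilon$, for a small constant $c_h$ chosen below. If $j_*<0$, then $\epsilon=O(1)$ and \eqref{eq:main} suffices. Otherwise choose $J>j_*$ with $2^J\ge12\kappa N$, and modify Algorithm~\ref{alg:taylor} as follows.

\emph{Levels $j>j_*$.} Report these as before, with budget $\epsilon/2$ and weights $q_j=\frac14\,2^{-(j-j_*)/2}$. With probability $1-\beta/2$, their contribution to \eqref{eq:noise} is
\[
O\Big(2^{j_*(p/2-h)}\sqrt{\lambda'/(n\epsilon)}\Big)=O\Big(\epsilon^{-h/p}\sqrt{\lambda'/n}\Big).
\]

\emph{Levels $j\le j_*$.} Put $t_j=2^{-(h+1)(j_*-j)-1}$, and report each coefficient $a\in[-1,1]$ of level $j$ independently. The report is uniform on $[a-t_j,a+t_j]$ with probability $1-t_j^2$, and uniform on $[-2,2]$ otherwise. Its density on $[-2,2]$ lies between $t_j^2/4$ and $1/t_j$. So the total privacy cost is at most
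\[
\sum_{j\le j_*}d_j\log(4/t_j^3)=O(2^{j_*p}),
\]
which is at most $\epsilon/2$ when $c_h$ is small.

Divided by $1-t_j^2$, a report is unbiased, is bounded by $3$, and has variance $O(t_j^2)$. There are $O(\epsilon)$ such coefficients. By Bernstein's concentration inequality, with probability $1-\beta/2$, all averages at each level $j$ have error $O(t_j\sqrt{\lambda'/n}+\lambda'/n)$. Their contribution to the first sum in \eqref{eq:noise} is $O(2^{-j_*h}\sqrt{\lambda'/n}+\lambda'/n)$.

Since $n\ge\epsilon^{2h/p}\lambda'$, both $\lambda'/n$ and $p/N$ are $O(\epsilon^{-h/p}\sqrt{\lambda'/n})$. Lemma~\ref{lem:rec} and \eqref{eq:net} finish the proof.
\end{proof}

\end{document}
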